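# A Short Convergence Proof for the Inertial Outer Reflected Forward-Backward Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the weak convergence theorem of Shehu, Jolaoso, Okeke and Xu for the inertial outer reflected forward-backward splitting algorithm. The setting is a solvable inclusion in a real Hilbert space, involving a maximal monotone operator, a monotone $L_1$-Lipschitz operator and a $\frac1{L_2}$-cocoercive operator. The proof covers every inertial factor $\beta\in[0,1]$ and every stepsize $0<\lambda<1/(4L_1+3L_2)$, a range strictly larger than the original one. It uses one inequality twice. Tested at a solution, the inequality gives descent. Tested at explicit points, it identifies the weak limit. Strong convergence when the maximal monotone operator is strongly monotone, and an $O(1/n)$ bound on the smallest squared increment, follow at once.

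**Keywords:** three operator splitting; shadow Douglas-Rachford splitting; inertia; weak convergence.

**2010 MSC classification:** 47H05, 47J25, 65K15, 90C25

## 1 Introduction

Let $H$ be a real Hilbert space. Let $A:H\rightrightarrows H$ be maximal monotone, $B:H\to H$ monotone and $L_1$-Lipschitz, and $C:H\to H$ $\frac1{L_2}$-cocoercive. We are concerned with the following problem, which we assume to be solvable:

$$\text{find } x^*\in H \text{ with } 0\in(A+B+C)x^*. \tag{1}$$

For $C=0$, Csetnek, Malitsky and Tam [2] introduced the shadow Douglas-Rachford method

$$x_{n+1}=J_{\lambda A}(x_n-\lambda Bx_n)-\lambda(Bx_n-Bx_{n-1}) \tag{2}$$

and proved its weak convergence for $0<\lambda<1/(3L_1)$. Yu, Zong and Tang [11] added a forward step on $C$, obtaining the outer reflected forward-backward method

$$x_{n+1}=J_{\lambda A}(x_n-\lambda Bx_n-\lambda Cx_n)-\lambda(Bx_n-Bx_{n-1}). \tag{3}$$

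Variants with a partial inverse and with nonlinear kernels are studied in [7] and [6], respectively.

Shehu, Jolaoso, Okeke and Xu [8] evaluate $C$ in (3) at the extrapolated point $x_n+\beta(x_n-x_{n-1})$. Their main result [8, Theorem 3.6] states that $x_n$ converges weakly to a solution $x^*$, and $Bx_n$ to $Bx^*$, provided that

$$0\le\beta\le1,\qquad 0<\lambda<\min\left\{\frac1{\sqrt{L_1L_2}},\ \frac{2}{9\big(L_1+L_2(1+2\beta-\beta^2)\big)}\right\}. \tag{4}$$

The proofs in [2, 8, 11] share one plan. They expand the monotonicity inequality for $A$ into six to nine inner products and reassemble these into a descent estimate. They then recast the iteration as an inclusion in $H\times H$, and pass to the limit using the maximality of a sum of operators and the weak-strong closedness of its graph. In [8, 11] that passage also needs a separate proof that the values of $C$ converge strongly.

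**Our Contributions:**

- We prove [8, Theorem 3.6] for $\beta\in[0,1]$ and $0<\lambda<1/(4L_1+3L_2)$, which includes all of (4). The descent estimate comes from a single polarization identity, applied to $u_n=x_n+\lambda Bx_{n-1}$.
- We identify the limit by inserting explicit test points into the inequality that gave descent. No product-space operator, sum theorem, closed-graph theorem or convergence of the values of $C$ is needed. Maximality of $A$ is used only to know that its resolvent is defined everywhere.
- For the same parameters we deduce strong convergence when $A$ is strongly monotone, and an $O(1/n)$ bound on the smallest squared increment. Our constant in that bound differs from the one in [8, Theorem 3.8], which Section 4 shows to be incorrect.

Several ingredients are borrowed. The sequence $u_n$ and the form of the Lyapunov function come from [2], and our descent computation is a discrete counterpart of the continuous-time one in [2, Theorem 2]. Lemma 2.1 is a known consequence of cocoercivity; see [4, 10]. The grouping of $C$ with $A$ appears in [7]. The cancellation in our limit passage is the mechanism behind the results of Bauschke [1] and Svaiter [9]. The choice of test points is a form of Minty's device [3], and the uniqueness argument is Opial's [5]. Our contribution is to combine these ideas so that one inequality does all the work.

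## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. An operator $A:H\rightrightarrows H$ is *monotone* if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. It is *$\eta$-strongly monotone*, with $\eta>0$, if this inner product is at least $\eta\|x-x'\|^2$. It is *maximal monotone* if it is monotone and has no proper monotone extension. A map $C:H\to H$ is *$\frac1{L_2}$-cocoercive* if

$$\langle Cx-Cx',x-x'\rangle\ge\tfrac1{L_2}\|Cx-Cx'\|^2\qquad(x,x'\in H).$$

Such a map is $L_2$-Lipschitz. For a monotone map $B:H\to H$, expanding the square gives

$$\|x-x'\|^2+\|Bx-Bx'\|^2\le\|(x+Bx)-(x'+Bx')\|^2. \tag{5}$$

We quote two classical facts.

- If $A$ is maximal monotone and $\lambda>0$, then $J_{\lambda A}=(I+\lambda A)^{-1}$ is single-valued and defined on all of $H$ (Minty [3]).
- A bounded sequence in a Hilbert space has a weak sequential cluster point, and converges weakly if it has only one.

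**Lemma 2.1.** *If $C$ is $\frac1{L_2}$-cocoercive, then $\langle Cz-Cy,\,y-p\rangle\le\frac{L_2}4\|p-z\|^2$ for all $p,y,z\in H$.*

*Proof.* With $t=\|Cz-Cy\|$, the left side equals

$$\langle Cz-Cy,z-p\rangle-\langle Cz-Cy,z-y\rangle\le t\|p-z\|-\frac{t^2}{L_2}\le\frac{L_2}4\|p-z\|^2. \qquad\square$$

## 3 Main Results

We first fix the hypotheses and recall the algorithm of [8].

**Assumption 3.1.** The operator $A:H\rightrightarrows H$ is maximal monotone, $B:H\to H$ is monotone and $L_1$-Lipschitz, and $C:H\to H$ is $\frac1{L_2}$-cocoercive, where $L_1,L_2>0$. The set $S:=(A+B+C)^{-1}(0)$ is nonempty.

**Assumption 3.2.** The parameters satisfy $0\le\beta\le1$ and $0<\lambda<\dfrac1{4L_1+3L_2}$.

**Algorithm 3.3.** Choose $x_{-1},x_0\in H$, and for $n\ge0$ set

$$\begin{cases}z_n=x_n+\beta(x_n-x_{n-1}),\\ x_{n+1}=J_{\lambda A}\big(x_n-\lambda(Bx_n+Cz_n)\big)-\lambda(Bx_n-Bx_{n-1}).\end{cases} \tag{6}$$

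**Remark 3.4.** (a) Condition (4) implies Assumption 3.2. Indeed, $1+2\beta-\beta^2\ge1$ on $[0,1]$, so (4) gives

$$\lambda<\frac2{9(L_1+L_2)}<\frac1{4L_1+3L_2}.$$

We have not optimized the range. For the special case (2), the range in [2] is larger.

(b) Replacing $A,B,C,L_1,L_2$ by their multiples by $\lambda$ changes neither $S$ nor the iterates, provided the stepsize is then set to $1$. In Lemma 3.5 and in all proofs below we therefore take $\lambda=1$. Assumption 3.2 then says that

$$\theta:=2L_1+\tfrac32L_2<\tfrac12 .$$

In particular $L_1<\frac14$ and $L_2<\frac13$.

For $n\ge0$ put

$$d_n=x_n-x_{n-1},\qquad e_n=Bx_n-Bx_{n-1},\qquad u_n=x_n+Bx_{n-1},\qquad r_n=u_{n+1}-u_n .$$

Then $r_n=d_{n+1}+e_n$, $\ x_n+Bx_n=u_n+e_n$ and $\|e_n\|\le L_1\|d_n\|$. We also write $D_n=\|d_n\|^2+\|d_{n+1}\|^2$.

**Lemma 3.5.** *Let Assumptions 3.1 and 3.2 hold with $\lambda=1$, let $\{x_n\}$ be given by Algorithm 3.3, and let $n\ge0$.*

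*(i) For all $y\in H$ and $v\in(A+C)y$,*

$$\langle r_n+Bx_n+v,\ r_n+x_n-y\rangle\le\tfrac34L_2D_n. \tag{7}$$

*(ii) For $x^*\in S$, put $u^*=x^*+Bx^*$ and $E_n=\|u_n-u^*\|^2+\theta\|d_n\|^2$. Then*

$$E_{n+1}+(1-2\theta)\|d_{n+1}\|^2\le E_n. \tag{8}$$

*Proof.* (i) By (6), the point $p_n:=x_n+r_n=x_{n+1}+e_n$ equals $J_A(x_n-Bx_n-Cz_n)$. Hence $-r_n-Bx_n-Cz_n\in Ap_n$, while $v-Cy\in Ay$. Monotonicity of $A$ and Lemma 2.1 give

$$\langle r_n+Bx_n+v,\ p_n-y\rangle\le\langle Cz_n-Cy,\ y-p_n\rangle\le\tfrac{L_2}4\|p_n-z_n\|^2 .$$

This yields (7), because

$$\|p_n-z_n\|^2=\|d_{n+1}+e_n-\beta d_n\|^2\le\big(\|d_{n+1}\|+\tfrac54\|d_n\|\big)^2\le3D_n .$$

(ii) Take $y=x^*$ and $v=-Bx^*$ in (7), and subtract $\langle Bx_n-Bx^*,x_n-x^*\rangle\ge0$ from the left side. What remains is $\langle r_n,\ r_n+x_n+Bx_n-u^*\rangle$, so

$$2\langle r_n,\ u_{n+1}-u^*+e_n\rangle\le\tfrac32L_2D_n .$$

Since $r_n=u_{n+1}-u_n$, the left side equals

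$$\|u_{n+1}-u^*\|^2-\|u_n-u^*\|^2+\langle r_n,r_n+2e_n\rangle .$$

Moreover,

$$\langle r_n,r_n+2e_n\rangle=\|d_{n+1}\|^2+4\langle d_{n+1},e_n\rangle+3\|e_n\|^2\ge\|d_{n+1}\|^2-2L_1D_n .$$

Thus $\|u_{n+1}-u^*\|^2+\|d_{n+1}\|^2\le\|u_n-u^*\|^2+\theta D_n$, which is (8). $\square$

We can now prove the main theorem.

**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, there is $x^*\in S$ such that the iterates of Algorithm 3.3 satisfy*

*(i) $x_n\rightharpoonup x^*$;*

*(ii) $Bx_n\rightharpoonup Bx^*$.*

*Proof.* Summing (8) shows that $d_n\to0$, so $e_n$, $r_n$ and $D_n$ tend to $0$. Since $E_n$ is nonincreasing, $\|u_n-u^*\|$ converges for each $x^*\in S$. Thus $x_n+Bx_n=u_n+e_n$ is bounded, and by (5) so is the pair $(x_n,Bx_n)$.

*Cluster points.* Let $(x,b)$ be a weak sequential cluster point of $(x_n,Bx_n)$. Fix $y,w\in H$ and $v\in(A+C)y$. By (7) and the monotonicity of $B$,

$$\langle Bx_n+v,\ x_n-y\rangle-\langle Bx_n-Bw,\ x_n-w\rangle\le o(1).$$

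The two terms $\langle Bx_n,x_n\rangle$ cancel, so the left side is a continuous affine function of $(x_n,Bx_n)$. We may therefore pass to the weak limit:

$$\langle b+v,\ x-y\rangle+\langle Bw-b,\ x-w\rangle\le0. \tag{9}$$

Now choose

$$y=J_A(x-b-Cx),\qquad v=(x-b-Cx-y)+Cy\in(A+C)y,\qquad w=x+b-Bx .$$

Then $b+v=(x-y)-(Cx-Cy)$ and $Bw-b=(x-w)-(Bx-Bw)$. By (9) and the Lipschitz bounds,

$$(1-L_2)\|x-y\|^2+(1-L_1)\|x-w\|^2\le0 .$$

So $w=x$, which means $b=Bx$, and $y=x$, which gives $-b=v\in(A+C)x$. Every cluster point is therefore of the form $(x,Bx)$ with $x\in S$.

*Uniqueness.* Let $(x,Bx)$ and $(x',Bx')$ be two cluster points. Along the corresponding subsequences, $u_n$ converges weakly to $u=x+Bx$ and to $u'=x'+Bx'$. Since $x,x'\in S$, the sequence

$$\|u_n-u\|^2-\|u_n-u'\|^2=2\langle u_n,u'-u\rangle+\|u\|^2-\|u'\|^2$$

converges. Its limit is $-\|u-u'\|^2$ along the first subsequence and $\|u-u'\|^2$ along the second. Hence $u=u'$, and $x=x'$ by (5). The bounded sequence $(x_n,Bx_n)$ thus has exactly one cluster point $(x^*,Bx^*)$, with $x^*\in S$, and converges weakly to it. $\square$

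The strong convergence result and the rate also follow from (8).

**Theorem 3.7.** *Let Assumptions 3.1 and 3.2 hold, and let $A$ be strongly monotone. Then the iterates of Algorithm 3.3 converge strongly to a point of $S$.*

*Proof.* Fix $x^*\in S$, and let $\eta>0$ be a modulus of strong monotonicity of the rescaled operator $A$. In the proof of Lemma 3.5, the left side of (7) gains the term $\eta\|p_n-y\|^2$. The left side of (8) therefore gains $2\eta\|p_n-x^*\|^2$. Summing gives $p_n\to x^*$, and so $x_n=p_n-r_n\to x^*$. $\square$

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold, and put $\theta=\lambda(2L_1+\frac32L_2)$. For every $x^*\in S$ and $n\ge0$, the iterates of Algorithm 3.3 satisfy*

$$\min_{0\le j\le n}\|x_{j+1}-x_j\|^2\le\frac{\|x_0-x^*+\lambda(Bx_{-1}-Bx^*)\|^2+\theta\|x_0-x_{-1}\|^2}{(1-2\theta)(n+1)} .$$

*Proof.* Summing (8) gives $(1-2\theta)\sum_{j=0}^n\|d_{j+1}\|^2\le E_0$. After undoing the rescaling, $E_0$ is the numerator above. $\square$

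## 4 A Numerical Example

Equation (25) of [8] contains the coefficient $\beta(1-\beta)$, whereas the identity applied there gives $\beta(1+\beta)$. With this corrected, the descent constant in that argument becomes

$$\tfrac23-3\lambda L_1-3\lambda L_2(1+\beta)^2,$$

which is not positive on all of (4) when $\beta>0$. Theorems 3.6 and 3.7 show that the convergence statements of [8] nevertheless hold on the whole range (4). The explicit constant in [8, Theorem 3.8] does have to be changed, as the following example shows.

**Example 4.1.** Take $H=\mathbb R$, $A=B=0$, $C=I$, $L_1=10^{-4}$, $L_2=1$, $\beta=1$ and $\lambda=\frac1{10}$. Then (4) holds and $x^*=0$. Starting from $x_{-1}=-1$ and $x_0=0$, iteration (6) gives $x_1=-\frac1{10}$ and $x_2=-\frac2{25}$. Hence

$$\min_{0\le j\le1}|x_{j+1}-x_j|^2=4\cdot10^{-4}.$$

For these data and $n=1$, [8, Theorem 3.8] asserts the upper bound $3L_1/(2-9L_1)$, which is less than $2\cdot10^{-4}$.
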